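\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{The worst-case cost of convex conditional-value-at-risk minimisation with multi-level Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms of the tolerance $\epsilon$, the worst-case cost of minimising the Conditional-Value-at-Risk (CVaR) of a model output that is only available through a hierarchy of discretisations.
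The output is bounded, convex and Lipschitz on the unit ball of $\R^d$, scenarios are sampled independently, and no bound on the density of the output is assumed.
Suppose that computing the output and its sensitivities to accuracy $\delta$ in $L^p$, $p\ge2$, costs $\delta^{-r}$.
At significance $\tau\ge1/2$, an $\epsilon$-optimal design then costs
\[
(1-\tau)^{-1-r/p}\,\epsilon^{-\max(2,r)}\,\min(d,\epsilon^{-2})^{\min(1,r/2)}.
\]
We also obtain the corresponding law for quadratically penalised problems.
For $r<2$, the best-case multi-level rate $\epsilon^{-2}$ is therefore attainable without any density, but only at the price of a factor $d^{r/2}$.
The multi-level gain disappears once $d\ge\epsilon^{-2}$, in contrast with risk-neutral optimisation.
The lower bound covers all adaptive algorithms in this model, even for affine outputs with exact sensitivities.
It is attained by a new algorithm with polynomial arithmetic overhead, which smooths each sample on its own scale and offsets the smoothing bias with a few finely resolved scenarios.
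\end{abstract}

\noindent{\small\textbf{Keywords ---} Multilevel Monte Carlo Methods, CVaR, Optimisation Under Uncertainty, Oracle Complexity, Log-concave Measures.}

\section{Introduction}\label{sec:intro}
A design computed from a differential model with random inputs is often required to perform acceptably in unfavourable scenarios.
A common way of expressing this requirement is to minimise the Conditional-Value-at-Risk (CVaR) of a Quantity of Interest (QoI) $Q(z)$ over the designs $z$.
For a significance $\tau$, the CVaR is given by \cite{RU}
\begin{equation}\label{eq:cvar}
c_\tau(z)=\min_{\theta\in\R}\Phi(\theta;z),\qquad \Phi(\theta;z):=\theta+\frac{\E[(Q(z)-\theta)^+]}{1-\tau}.
\end{equation}
We study the problem
\begin{equation}\label{eq:problem}
F^*=\min_{z\in Z}\Big\{F(z):=c_\tau(z)+\kappa\norm{z-z_{ref}}^2\Big\},\qquad Z\subset\R^d,\quad\kappa\ge0.
\end{equation}
Every sample of $Q$ and of its design sensitivity $Q_z$ requires a numerical solve, whose cost grows like $\delta^{-r}$ as the discretisation error $\delta$ decreases.
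The Multi-Level Monte Carlo (MLMC) method \cite{Giles} moves most solves to coarse discretisations.
For $r<2$, it lowers the cost of computing an expectation to tolerance $\epsilon$ from $\epsilon^{-2-r}$ to $\epsilon^{-2}$.

Ganesh and Nobile \cite{GN} set out to obtain the same gain for CVaR minimisation.
The obstacle is that the gradient of $\Phi$ contains the indicator $\ind_{Q(z)\ge\theta}$, which may differ between two nearby discretisations.
Building on \cite{KN}, they estimated antiderivatives in $\theta$ of the sensitivities and differentiated a spline interpolant.
They proved linear convergence of the resulting descent method for strongly convex objectives with Lipschitz gradients.
In experiments with four and nine design variables, they observed the best-case MLMC cost, with a constant that scaled roughly like $(1-\tau)^{-1}$.
They also pointed out that their hypotheses depend on the density of the QoI at every design and are hard to verify.
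This leaves a basic question.
Given only the usual strong convergence of the discretisation, how much can \emph{any} method gain from the hierarchy when it minimises the CVaR?

Earlier results do not settle this question.
Multi-level gradient methods have been analysed for risk-neutral control \cite{MNT}, for general biased or inexact gradient oracles \cite{HCH,PJ} and for the entropic risk \cite{BGSV}.
These analyses need gradient approximations that converge at a given rate across the levels, which is what the indicator prevents.
A smoothed positive part \cite{KS} restores this convergence only on levels that resolve the smoothing width.
Selective refinement treats the indicator efficiently for probabilities and quantiles \cite{EHM,HST,CFLS}, but relies on a bound for the mass near the threshold.

Two approaches need no such bound.
With exact samples, the complexity of convex CVaR minimisation is $(1-\tau)^{-1}\epsilon^{-2}$ up to logarithms, in any dimension \cite{LCDS}; on a single fine level this leads to the cost $\epsilon^{-2-r}$.
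The multi-level sample average approximation of \cite{SC} has sampling cost $O(d\,\epsilon^{-2}\log\epsilon^{-1})$ for $r<2$ and fixed $\tau$.
That count treats a whole sample function as one sample, and it presumes global minimisation of a multi-level objective that need not be convex.

This work makes two contributions.
The first is an algorithm that uses only pointwise evaluations of the QoI and its sensitivities.
For bounded, convex and Lipschitz QoIs on the unit ball, with $r<2$, $\kappa=0$ and fixed $\tau\ge1/2$, its cost is $d^{r/2}\epsilon^{-2}$ up to logarithms.
The second is a matching lower bound for $d\le\epsilon^{-2}$, valid for all algorithms that work with independently sampled scenarios.
For larger $d$, it shows that the hierarchy gives no gain in the worst case.
Theorem~\ref{thm:main} states the complete result, which is sharp simultaneously in $\epsilon$, $d$, $\tau$ and $\kappa$, for every cost exponent and every moment $p\ge2$ of the discretisation error.

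Several of our tools are known.
We use continuous exponential weights \cite{HAK,NR}, randomised telescoping sums \cite{RG}, restarts \cite{HK} and a hypercube testing argument of the kind used in \cite{ABRW}.
Smoothing adapted to the covariance of a search distribution appears in bandit convex optimisation \cite{BLE,LG}, and refining samples that lie near a threshold is the idea of \cite{EHM}.
The new step concerns the smoothing bias, which we do not try to make small.
A scenario causes bias only if its kink passes through the bulk of the search distribution.
Adding that kink to the search potential then yields enough progress to pay for the bias, and only about $d$ such additions are needed.

Section~\ref{sec:form} states the assumptions and the main theorem.
Section~\ref{sec:alg} presents the optimisation algorithm and proves its convergence under conditions on the gradient estimator.
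Section~\ref{sec:mlmc} constructs an MLMC estimator that meets these conditions and completes the upper bound.
Section~\ref{sec:lower} proves the lower bound.

\section{Problem formulation}\label{sec:form}
Let $(\Omega,\mathcal F,\Prob)$ be a probability space and let $Z$ be the closed Euclidean unit ball of $\R^d$.
We fix $z_{ref}\in Z$, $\kappa\in[0,1]$ and $\tau\in[1/2,1)$, and we write $\alpha:=1-\tau$.
All functions of $(z,\omega)$ are taken to be jointly measurable.

\begin{assumption}\label{as:qoi}
For every $\omega$, the map $z\mapsto Q(z,\omega)$ is convex and differentiable on $Z$, with $|Q|\le2$ and $\norm{Q_z}\le1$.
\end{assumption}

\begin{assumption}\label{as:levels}
Let $r>0$ and $p\in[2,\infty]$.
On each level $l=0,1,\dots$, a solve at $(z,\omega)$ costs $2^{rl}$ and returns $Q_l(z,\omega)\in\R$ and $Q_{z,l}(z,\omega)\in\R^d$.
For every $z\in Z$,
\begin{equation}
\big\|\,|Q_l(z)-Q(z)|+\norm{Q_{z,l}(z)-Q_z(z)}\,\big\|_{L^p(\Omega)}\le2^{-l}.
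\end{equation}
\end{assumption}

For $p=2$ this is the usual strong error hypothesis of MLMC, and $r<2$ is the case in which the variance decays faster than the cost grows.
We do not require $Q_l$ to be convex, or $Q_{z,l}$ to be its gradient.
Since projection onto the unit ball cannot increase the error, we assume that $\norm{Q_{z,l}}\le1$.

An \emph{algorithm} knows the parameters above and has access to independent scenarios $\omega_1,\omega_2,\dots$, which it observes only through solves.
It may request a solve for any scenario, design and level, adaptively and at random, and it may return to a scenario any number of times.
Consider the algorithms that, for every model satisfying Assumptions~\ref{as:qoi} and~\ref{as:levels} and every $z_{ref}$, return $\hat z\in Z$ with
\[
\Prob\big(F(\hat z)-F^*\le\epsilon\big)\ge3/4.
\]
We denote by $\cost(\epsilon)$ the infimum, over these algorithms, of the largest total cost of the solves in a run.

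\begin{theorem}\label{thm:main}
For $0<\epsilon\le2^{-14}$, define
\begin{equation}\label{eq:law}
n_\epsilon:=\frac1{\epsilon\max(\epsilon,\kappa)},\qquad
\cost^*(\epsilon):=\frac{n_\epsilon\,\epsilon^{-r}}{(1-\tau)^{1+r/p}}\,\min\Big(1,\frac d{n_\epsilon}\Big)^{\min(1,r/2)}.
\end{equation}
There is a constant $C$, depending only on $r$, such that
\begin{equation}
C^{-1}\cost^*(\epsilon)\le\cost(\epsilon)\le C\,\cost^*(\epsilon)\log^C(1/\epsilon).
\end{equation}
The upper bound is attained by an algorithm whose number of arithmetic operations outside the solves is polynomial in $d$, $1/\epsilon$ and $1/(1-\tau)$.
\end{theorem}
\begin{proof}
The upper bound is proved in Section~\ref{sec:final}, the lower bound in Section~\ref{sec:lower} and the operation count in Appendix~\ref{app:impl}.
\end{proof}

The first factor of $\cost^*$ is the cost of $n_\epsilon/\alpha$ solves on a level with $\alpha^{-1/p}2^{-l}\approx\epsilon$, which is the level that guarantees an error of order $\epsilon$ in the CVaR.
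The second factor is therefore the best possible gain from the hierarchy.
Table~\ref{tab:law} lists the main cases.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $d\le n_\epsilon$, $r\le2$ & $d\le n_\epsilon$, $r\ge2$ & $d\ge n_\epsilon$\\
\midrule
$\kappa=0$, $n_\epsilon=\epsilon^{-2}$ & $d^{r/2}\epsilon^{-2}$ & $d\,\epsilon^{-r}$ & $\epsilon^{-2-r}$\\
$\kappa=1$, $n_\epsilon=\epsilon^{-1}$ & $d^{r/2}\epsilon^{-1-r/2}$ & $d\,\epsilon^{-r}$ & $\epsilon^{-1-r}$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost for fixed $\tau$, up to logarithms of $1/\epsilon$.}\label{tab:law}
\end{table}

\paragraph{Remark 1.} The dependence on $d$ comes from risk aversion.
To minimise $\E[Q(z)]$, one can estimate $\E[Q_z]$ by a telescoping sum in which level $l\le\lceil\log_2(1/\epsilon)\rceil$ is used with probability $4^{-l}$.
This estimator has bias at most $\epsilon$ and a polylogarithmic second moment.
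Stochastic gradient descent then costs $\epsilon^{-\max(2,r)}$, up to logarithms, in every dimension.

\paragraph{Remark 2.} For fixed $\kappa>0$, the cost observed in \cite{GN} corresponds to $\epsilon^{-1}$ in our notation.
Theorem~\ref{thm:main} shows that this rate cannot hold uniformly under Assumptions~\ref{as:qoi} and~\ref{as:levels}.
It does not contradict \cite{GN}, whose analysis assumes in addition that the objective has a Lipschitz gradient in $(\theta,z)$.

\medskip
In what follows, $C$ denotes constants that depend at most on $r$, and $\norm a_\Sigma:=(a^T\Sigma a)^{1/2}$.

\section{Optimisation algorithm}\label{sec:alg}
We first treat a local problem in which the quantile has been roughly located.
Section~\ref{sec:final} reduces problem~\eqref{eq:problem} to a short sequence of such problems.
Let $Z'\subset Z$ be a convex body, and let $\varphi$ be a known convex differentiable penalty with $\norm{\nabla\varphi}\le1$.
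Let Assumptions~\ref{as:qoi} and~\ref{as:levels} hold on $Z'$, with any finite bound on $|Q|$.
Until Section~\ref{sec:final} we write
\[
F:=c_\tau+\varphi,\qquad \J(\theta,z):=\Phi(\theta;z)+\varphi(z),\qquad w=(\theta,z)\in W:=[-1,3]\times Z',\qquad D:=d+1.
\]
For an accuracy $\zeta\in(0,1/2]$, we suppose that
\begin{equation}\label{eq:bracket}
\Prob(Q(z)>1)\le(1+\zeta)\alpha,\qquad\Prob(Q(z)>-1)\ge(1-\zeta)\alpha\qquad\text{for all }z\in Z'.
\end{equation}
We work with a resolution $\delta\le1/2$ such that
\begin{equation}\label{eq:delta}
c_0\zeta/2\le\delta\Lambda\le c_0\zeta,\qquad\Lambda:=\log_2(2/\delta),
\end{equation}
where $c_0\le1/20$ is a sufficiently small absolute constant.
The number of iterations is $N:=\lceil\Lambda/(\alpha\delta^2)\rceil\ge400$.

Suppose first that $D\delta^2\le1$.
The algorithm maintains a log-concave probability measure $\pi_j\propto e^{-V_j}$ on $W$.
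Its iterate $w_j=(\theta_j,z_j)\in W$ and a matrix $\Sigma=\Sigma_j$ approximate the mean and the covariance of $\pi_j$:
\begin{equation}\label{eq:moments}
\Sigma\preceq\operatorname{Cov}(\pi_j)\preceq2\Sigma,\qquad\norm{w_j-\E_{\pi_j}[w]}_{\Sigma^{-1}}\le1/N.
\end{equation}
Iteration $j$ uses a fresh scenario $\omega_j$ and an independent uniform variable $U_j\in(0,1)$.
We write $\E_j$ and $\Prob_j$ for conditioning on the earlier iterations, and we omit the index $j$ where no confusion arises.

The value and the gradient of $Q-\theta$ at $w_j$ form the pair
\begin{equation}\label{eq:X}
X:=\big(Q(z_j,\omega_j)-\theta_j,\ (-1,Q_z(z_j,\omega_j))\big)\in\R\times\R^D.
\end{equation}
We measure such pairs in the norm $|(y,a)|:=|y|+\norm a$.
The sampling procedure defines an approximation $(y,a)$ of $X$.
This approximation does not depend on $U_j$, and the first component of $a$ is $-1$.
With $c:=1/400$, we set
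\begin{equation}\label{eq:chi}
e:=|(y,a)-X|,\qquad\sigma:=\norm a_\Sigma,\qquad\chi:=\min\Big(1,\frac{y^+}{c\sigma}\Big)^2.
\end{equation}
Thus $\chi$ is a smoothed indicator.
Its width is proportional to the spread under $\pi_j$ of the linearised output $x(w):=y+\inner{a,w-w_j}$.
The part of $x^+$ that the slope $\chi$ does not capture is
\[
B(w):=x(w)^+-\chi x(w)=(1-\chi)x(w)^++\chi x(w)^-.
\]
This function is convex and non-negative, and we call it a \emph{cut}.

The procedure returns a vector $\hat G$ and a flag $I\in\{0,1\}$.
It has to compute $(y,a)$ itself only when $I=1$.
We require the following properties, in which $C_0$ is an absolute constant and $t\in[1/(4D\delta),1/(D\delta)]$ is a fixed number.

\begin{assumption}\label{as:est}
At every iteration:
\begin{enumerate}[label=(\roman*)]
\item $\E_j[(e-\delta)^+]\le\alpha\delta\Lambda$.
\item $\E_j[\hat G]=\E_j[\chi a]$, $\ \E_j\norm{\hat G}_\Sigma^2\le C_0\Lambda^2(\E_j[\chi]+\alpha)/D$, and $\norm{\hat G}_\Sigma\le C_0\Lambda t$.
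\item If $I=1$, then $|y|\le4c\sigma$.
The weight $\beta:=600\,t\,\Prob_j(I=1\mid\omega_j)/\sigma$ satisfies $\beta\le1/2$, and $\beta\ge1/6$ whenever $0<y<c\sigma$.
\end{enumerate}
\end{assumption}

We put $\lambda:=c_1/\Lambda$ with $c_1:=\min\{1/270,\,100/(6+C_0)\}$, and $\eta:=\alpha\lambda/(600t)$.
The step size $\eta$ is of order $\alpha D\delta/\Lambda$.

\paragraph{Algorithm 1 (smoothed gradients with cuts).}
Set $V_1(w)=\frac D2\norm w^2$. For $j=1,\dots,N$:
\begin{enumerate}[nosep]
\item Compute $w_j$ and $\Sigma_j$ satisfying Eq.~\eqref{eq:moments}.
\item Sample $(\hat G,I)$ and set $g_j=(1,\nabla\varphi(z_j))+\hat G/\alpha$.
\item Set $V_{j+1}(w)=V_j(w)+\eta\inner{g_j,w-w_j}+\lambda I\,B(w)/\sigma$.
\end{enumerate}
Return $\bar z=N^{-1}\sum_{j=1}^Nz_j$.

\medskip
If $D\delta^2>1$, we use a \emph{single-level variant} instead.
It takes any $(y,a)$ with $\norm a\le\sqrt2$ that satisfies Assumption~\ref{as:est}(i), and sets $\chi=\ind_{y>0}$, $\hat G=\chi a$ and $I=\beta=0$.
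Starting from any $w_1\in W$, it defines $w_{j+1}$ as the projection of $w_j-\eta g_j$ onto $W$, with $\eta:=\alpha\delta$.

\subsection{Convergence analysis}
We use two standard facts on log-concave measures.
First, if $V-\frac D2\norm\cdot^2$ is convex on $W$, then the measure proportional to $e^{-V}$ has covariance at most $\mathrm{Id}/D$ \cite[Theorem~5.1]{BL}.
Hence $\Sigma_j\preceq\mathrm{Id}/D$ for all $j$.
Second, linear images of log-concave measures are log-concave, and a centred real log-concave variable $\xi$ with variance $v^2$ has density at most $1/v$ and satisfies $\Prob(|\xi|>sv)\le\exp(1-s)$ \cite[Section~5]{LV}.
It follows that
\begin{equation}\label{eq:lc}
\E[\xi^+]=\E[\xi^-]\ge v/8,\qquad\text{and}\qquad\log\E[\exp\xi]\le6v^2\quad\text{if }v\le1/2.
\end{equation}

Define the loss $\ell_j(w):=\inner{g_j,w-w_j}+\lambda IB(w)/(\eta\sigma)$, where the last term is absent in the single-level variant.
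The first lemma quantifies the progress made by a cut.

\begin{lemma}\label{lem:potential}
Let $D\delta^2\le1$ and let Assumption~\ref{as:est} hold. Then
\[
\log\E_{\pi_j}[\exp(-\eta\ell_j)]\le C\eta^2\norm{g_j}_\Sigma^2+\frac1N-\frac\lambda{10}I.
\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, the left-hand side is at most
\[
\tfrac12\log\E_{\pi_j}[\exp(-2\eta\inner{g_j,w-w_j})]+\tfrac12\log\E_{\pi_j}[\exp(-2\lambda IB/\sigma)].
\]
Since $\sqrt{2/D}\le6t$, Assumption~\ref{as:est}(ii) gives $\eta\norm{g_j}_\Sigma\le c_1(6+C_0)/600\le1/6$.
By Eq.~\eqref{eq:moments}, the first exponent has mean at most $1/N$ and standard deviation at most $2\sqrt2\,\eta\norm{g_j}_\Sigma\le1/2$.
Eq.~\eqref{eq:lc} therefore bounds the first term.

For the second term, let $I=1$.
Under $\pi_j$, the variable $x$ has standard deviation between $\sigma$ and $\sqrt2\sigma$, and its mean has modulus at most $(4c+1/N)\sigma\le5c\sigma$.
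Eq.~\eqref{eq:lc} gives $\E_{\pi_j}[x^\pm]\ge\sigma/8-5c\sigma\ge\sigma/9$, and hence $\E_{\pi_j}[B]\ge\sigma/9$.
Moreover $\E_{\pi_j}[B^2]\le\E_{\pi_j}[x^2]\le3\sigma^2$.
Since $B\ge0$ and $\lambda\le1/270$,
\[
\E_{\pi_j}[\exp(-2\lambda B/\sigma)]\le1-\tfrac29\lambda+6\lambda^2\le1-\lambda/5.\qedhere
\]
\end{proof}

The second lemma compares the expected loss with the objective.
The smoothing bias enters as the term $\lambda\E_j[I]/(20\eta)$, which is half of the progress just obtained.

\begin{lemma}\label{lem:compare}
Let $w^\circ=(\theta^\circ,z^\circ)\in[-1,2]\times Z'$ and $W^\circ:=(1-\delta)(\theta^\circ+8\delta,z^\circ)+\delta W\subset W$.
In both variants of the algorithm, every $w\in W^\circ$ satisfies
\[
\E_j[\ell_j(w)]\le\J(w^\circ)-\J(\theta_j+\delta,z_j)-\frac{\E_j[\chi(\theta^\circ-Q(z^\circ))^+]}{2\alpha}+\frac{\lambda\E_j[I]}{20\eta}+18\delta\Lambda.
\]
\end{lemma}
\begin{proof}
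Let $\psi(u):=(1-\beta)\chi u+\beta u^+$, so that $\chi x+\beta B=\psi(x)$.
Using $\lambda/\eta=600t/\alpha$ in the multi-level case, and the convexity of $\varphi$, we obtain
\begin{equation}\label{eq:meanloss}
\E_j[\ell_j(w)]\le\theta-\theta_j+\varphi(z)-\varphi(z_j)+\alpha^{-1}\E_j[\psi(x(w))-\chi y].
\end{equation}
On $W^\circ$ we have $\theta^\circ+4\delta\le\theta\le\theta^\circ+12\delta$ and $\norm{z-z^\circ}\le2\delta$.
The convexity of $Q$ then gives
\[
x(w)\le Q(z)-\theta+2e\le Q(z^\circ)-\theta^\circ+2(e-\delta)^+.
\]
The function $\psi$ is non-decreasing and $1$-Lipschitz, and $\psi(u)\le u^+-\frac12\chi u^-$ because $\beta\le1/2$.
Therefore
\begin{equation}\label{eq:psi}
\psi(x(w))\le(Q(z^\circ)-\theta^\circ)^+-\tfrac12\chi(\theta^\circ-Q(z^\circ))^++2(e-\delta)^+.
\end{equation}
Next, $\chi=0$ when $y\le0$.
With $b:=(1-\chi)y^+$, this implies
\begin{equation}\label{eq:chiy}
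\chi y=y^+-b\ge(Q(z_j)-\theta_j-\delta)^+-(e-\delta)^+-b.
\end{equation}
In the single-level variant $b=0$.
Otherwise, Assumption~\ref{as:est}(iii) gives $b\le c\sigma\ind_{0<y<c\sigma}\le\beta\sigma/20$, and so $\alpha^{-1}\E_j[b]\le\lambda\E_j[I]/(20\eta)$.
We insert Eqs.~\eqref{eq:psi} and~\eqref{eq:chiy} into Eq.~\eqref{eq:meanloss}.
The remaining error terms add up to at most $15\delta+3\alpha^{-1}\E_j[(e-\delta)^+]\le18\delta\Lambda$.
\end{proof}

\begin{theorem}\label{thm:local}
Let Eqs.~\eqref{eq:bracket} and~\eqref{eq:delta} hold.
Run Algorithm~1 under Assumption~\ref{as:est} if $D\delta^2\le1$, and its single-level variant otherwise.
Then the output $\bar z$ and the number of cuts $M:=\sum_jI_j$ satisfy
\[
\E[F(\bar z)]-\min_{Z'}F\le C\zeta,\qquad\E[M]\le CD\Lambda^2.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the basic inequality.}
Let $A:=(\alpha N)^{-1}\sum_j\E[\chi_j]$.
We claim that, for every $w^\circ\in[-1,2]\times Z'$,
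\begin{equation}\label{eq:basic}
\frac1N\sum_{j=1}^N\E\Big[\J(\theta_j+\delta,z_j)+\frac{\chi_j(\theta^\circ-Q(z^\circ,\omega_j))^+}{2\alpha}\Big]+\frac{\lambda\E[M]}{20\eta N}\le\J(w^\circ)+C_1\delta\Lambda(1+A),
\end{equation}
where $C_1$ is an absolute constant that does not depend on $c_0$.

Let $D\delta^2\le1$, let $\nu$ be the uniform distribution on $W^\circ$, and set $\mathcal Z_j:=\int_W\exp(-V_j)\,dw$.
We have $\mathcal Z_1\le\operatorname{vol}W$, $\operatorname{vol}W^\circ=\delta^D\operatorname{vol}W$ and $V_1\le5D$.
Restricting the integral to $W^\circ$ and using Jensen's inequality yields
\[
\log(\mathcal Z_{N+1}/\mathcal Z_1)\ge-D\log(1/\delta)-5D-\eta\sum_j\E_\nu[\ell_j].
\]
On the other hand, Lemma~\ref{lem:potential} bounds each $\log(\mathcal Z_{j+1}/\mathcal Z_j)$ from above.
Hence
\[
\frac{\lambda M}{10}\le\eta\sum_j\E_\nu[\ell_j]+CD\Lambda+C\eta^2\sum_j\norm{g_j}_{\Sigma_j}^2.
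\]
We take expectations, divide by $\eta N$ and apply Lemma~\ref{lem:compare}.
This proves Eq.~\eqref{eq:basic}, because
\[
\frac{D\Lambda}{\eta N}\le C\delta\Lambda,\qquad\frac\eta N\sum_j\E\norm{g_j}_{\Sigma_j}^2\le\frac{C\eta\Lambda^2(1+A)}{\alpha D}\le C\delta\Lambda(1+A).
\]
In the single-level variant, expanding $\norm{w_{j+1}-w}^2$ and summing over $j$ gives
\[
0\le\sum_j\ell_j(w)+\frac{10}\eta+\frac\eta2\sum_j\norm{g_j}^2\qquad\text{for all }w\in W.
\]
Here $\norm{g_j}^2\le4+4\chi_j/\alpha^2$ and $\eta=\alpha\delta$, so Lemma~\ref{lem:compare} again gives Eq.~\eqref{eq:basic}.

\emph{Step 2: the average tail mass is of order $\alpha$.}
Let $\tilde F(z):=\min_{|\theta|\le1}\J(\theta,z)$.
Let $w^\sharp=(\theta^\sharp,z^\sharp)$ minimise $\J$ on $[-1,1]\times Z'$, with value $\tilde F^*$.
The right derivative of $\J$ in $\theta$ is $1-S_z(\theta)/\alpha$, where $S_z(\theta):=\Prob(Q(z)>\theta)$.
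It never exceeds $1$, and by Eq.~\eqref{eq:bracket} it is at least $-\zeta$ for $\theta\ge1$.
Consequently,
\[
\J(\theta_j+\delta,z_j)\ge\tilde F(z_j)-3\zeta,\qquad\J(2,z^\sharp)\le\tilde F^*+3.
\]
Eq.~\eqref{eq:bracket} also gives $\E[\chi_j(2-Q(z^\sharp,\omega_j))^+]\ge\E[\chi_j]-2\alpha$.
With $w^\circ=(2,z^\sharp)$, Eq.~\eqref{eq:basic} thus implies
\[
(A-2)/2\le3+3\zeta+C_1\delta\Lambda(1+A).
\]
If $c_0\le1/(4C_1)$, it follows that $A\le C$.

\emph{Step 3: conclusion.}
With $w^\circ=w^\sharp$, Eq.~\eqref{eq:basic} now gives
\[
\frac1N\sum_j\E[\tilde F(z_j)-\tilde F^*]+\frac{\lambda\E[M]}{20\eta N}\le C\zeta.
\]
Both terms are non-negative.
In particular, $\E[M]\le C\zeta\alpha N/t\le CD\Lambda^2$.
To pass from $\tilde F$ to $F$, we use the identity
\[
\tilde F(z)-F(z)=\int_1^\infty\big(S_z(u)/\alpha-1\big)^+du+\int_{-\infty}^{-1}\big(1-S_z(u)/\alpha\big)^+du.
\]
Both integrands are at most $\zeta$, and $S_{z'}(u+2)\le S_z(u)\le S_{z'}(u-2)$ for all $z,z'\in Z'$.
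Shifting the variable by $2$ shows that each integral varies by at most $2\zeta$ over $Z'$.
Hence $F(z)-\min F\le\tilde F(z)-\tilde F^*+4\zeta$, and the claim follows from the convexity of $F$.
\end{proof}

\section{Gradient estimation and cost control using MLMC methods}\label{sec:mlmc}
We now construct a sampling procedure that satisfies Assumption~\ref{as:est}.
Let $\delta_l:=3\alpha^{-1/p}2^{-l}$, so that $\delta_0\ge3$.
Halving $\delta\le1/2$ multiplies $\delta\Lambda$ by a factor in $[1/2,3/4]$.
We can therefore choose a level $L$ such that $\delta:=\delta_L$ satisfies Eq.~\eqref{eq:delta}.
The moment $p$ enters the error analysis only through the following implication, valid for $\xi\ge0$ and $s\ge0$:
\begin{equation}\label{eq:markov}
\norm\xi_{L^p}\le\alpha^{1/p}s\quad\Longrightarrow\quad\E[\xi^2\ind_{\xi>s}]\le\alpha s^2.
\end{equation}
For $s>0$ and finite $p$ it follows from $\xi^2\ind_{\xi>s}\le\xi^ps^{2-p}$, and otherwise it is immediate.

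Let $X_l$ be the pair in Eq.~\eqref{eq:X} computed on level $l$.
If $D\delta^2>1$, we take $(y,a)=X_L$, which satisfies Assumption~\ref{as:est}(i) by Eq.~\eqref{eq:markov}.
It remains to treat the case $D\delta^2\le1$.

\subsection{MLMC estimator and selection of the cuts}
Let $l_0\le L$ be the first level with $\delta_{l_0}\le D^{-1/2}$.
For $l_0\le l\le L$, we set
\[
\varrho_l:=4^{-(l-l_0)},\qquad t:=\delta_{l_0}^2/\delta,\qquad t_l:=t\varrho_l=\delta_l^2/\delta\ge\delta_l,\qquad s_l:=\delta_l-\delta=\sum_{i=l+1}^L\delta_i.
\]
Since $\delta_{l_0}>D^{-1/2}/2$, the number $t$ lies in the required interval, and $\sqrt{2/D}\le3t$.
We discard unusually large level differences $\Delta_l:=X_l-X_{l-1}$, and we shift the coarse values downwards:
\begin{equation}\label{eq:trunc}
\tilde X_l:=X_{l_0}+\sum_{i=l_0+1}^l\Delta_i\ind_{|\Delta_i|\le t_i},\qquad(y_l,a_l):=\tilde X_l-(s_l,0),\qquad(y,a):=(y_L,a_L)=\tilde X_L.
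\end{equation}
The truncation provides deterministic bounds.
The shift prevents the coarse levels from placing too many scenarios in the tail, which is needed for the sharp dependence on $\tau$.

Write $\rho(y,a):=\min\{1,y^+/(c\norm a_\Sigma)\}$, $G(y,a):=\rho(y,a)^2a$ and $G_l:=G(y_l,a_l)$, so that $G_L=\chi a$.
Let $k\le L$ be the finest level with $U\le\varrho_k$.
We solve on the levels $l_0,\dots,k$ and return
\begin{equation}\label{eq:est}
\hat G:=G_{l_0}+\sum_{l=l_0+1}^k\frac{G_l-G_{l-1}}{\varrho_l},\qquad
I:=\ind\big\{\norm{a_k}_\Sigma\ge2400\,tU,\ \ |y_k|\le2c\norm{a_k}_\Sigma\big\}.
\end{equation}
If $I=1$, we also solve on the levels $k+1,\dots,L$ in order to form the cut.

\subsection{Bias and second moment of the estimator}
The estimator is effective because $G$ is Lipschitz as a map into the $\Sigma$-norm, with a constant that does not depend on the smoothing width.

\begin{lemma}\label{lem:smooth}
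Let $0\prec\Sigma\preceq\mathrm{Id}$ and $a,a'\ne0$, and write $\rho=\rho(y,a)$ and $\rho'=\rho(y',a')$. Then
\[
\norm{G(y,a)-G(y',a')}_\Sigma\le801\max(\rho,\rho')\,|(y,a)-(y',a')|.
\]
If moreover $y'\le y-\norm{a-a'}$, then $\rho'\le\rho$.
\end{lemma}
\begin{proof}
Let $\sigma=\norm a_\Sigma$ and $\sigma'=\norm{a'}_\Sigma$, so that $|\sigma-\sigma'|\le\norm{a-a'}$.
Since $\sigma\rho=\min(\sigma,y^+/c)$,
\[
\sigma|\rho-\rho'|\le|\sigma\rho-\sigma'\rho'|+|\sigma-\sigma'|\le400|y-y'|+2\norm{a-a'}.
\]
The first claim follows from $\norm{\rho^2a-\rho'^2a'}_\Sigma\le(\rho+\rho')\sigma|\rho-\rho'|+\rho'^2\norm{a-a'}$.
For the second claim we may assume $\rho<1$.
Then $y\le c\rho\sigma$, and so $y'\le c\rho\sigma-\norm{a-a'}\le c\rho\sigma'$.
\end{proof}

\begin{proposition}\label{prop:est}
If $0\prec\Sigma\preceq\mathrm{Id}/D$, the procedure in Eqs.~\eqref{eq:trunc} and~\eqref{eq:est} satisfies Assumption~\ref{as:est}.
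\end{proposition}
\begin{proof}
(i) Assumption~\ref{as:levels} gives $\norm{\Delta_l}_{L^p}\le\alpha^{1/p}\delta_l$ and $\norm{X_L-X}_{L^p}\le\alpha^{1/p}\delta$.
Furthermore,
\[
(e-\delta)^+\le(|X_L-X|-\delta)^++\sum_{l=l_0+1}^L|\Delta_l|\ind_{|\Delta_l|>t_l}.
\]
By Eq.~\eqref{eq:markov}, the first term has expectation at most $\alpha\delta$, and the term of level $l$ has expectation at most $\alpha\delta_l^2/t_l=\alpha\delta$.
There are $L-l_0+1\le\Lambda$ terms.

(ii) Averaging $\hat G$ over $U$ gives $G_L=\chi a$.
Consecutive pairs $(y_l,a_l)$ differ by at most $t_l+\delta_l\le2t\varrho_l$, and $\norm{G_{l_0}}_\Sigma\le\sqrt{2/D}\le3t$.
Lemma~\ref{lem:smooth} thus yields $\norm{\hat G}_\Sigma\le C\Lambda t$.

For the second moment, let $e_l:=|\tilde X_L-\tilde X_l|$, so that $\norm{e_l}_{L^p}\le\alpha^{1/p}s_l$.
If $e_l\le s_l$, then $y_l\le y-\norm{a-a_l}$, and hence $\rho(y_l,a_l)^2\le\chi$.
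Lemma~\ref{lem:smooth} and Eq.~\eqref{eq:markov} now give
\[
\E_j\norm{G_l-G_L}_\Sigma^2\le C\big(s_l^2\,\E_j[\chi]+\E_j[e_l^2\ind_{e_l>s_l}]\big)\le C\delta_l^2(\E_j[\chi]+\alpha)\le\frac{C\varrho_l}D(\E_j[\chi]+\alpha).
\]
Since $\norm a\le\sqrt2+e_{l_0}$ and $s_{l_0}\le1$, we have in the same way $\E_j\norm{G_L}_\Sigma^2\le C(\E_j[\chi]+\alpha)/D$.
The difference of level $l$ is present in $\hat G$ with probability $\varrho_l$.
Each of the at most $\Lambda$ terms of $\hat G$ therefore has second moment at most $C(\E_j[\chi]+\alpha)/D$, which proves the bound.

(iii) Put $u:=1200\,tU$ and $\sigma_k:=\norm{a_k}_\Sigma$.
If $k<L$, then $\varrho_{k+1}<U$, and so
\[
|(y_k,a_k)-(y,a)|\le2t\sum_{l>k}\varrho_l\le3tU=cu.
\]
The same bound is trivial for $k=L$.

If $I=1$, then $\sigma\ge\sigma_k-cu\ge u$ and $\sigma_k\le(1+c)\sigma$.
Hence $|y|\le2c\sigma_k+cu\le4c\sigma$.
The necessary condition $u\le\sigma$ also gives $\Prob_j(I=1\mid\omega_j)\le\sigma/(1200t)$, that is, $\beta\le1/2$.

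Conversely, let $0<y<c\sigma$ and $u\le\sigma/3$.
Then $\sigma_k\ge2\sigma/3\ge2u$ and $|y_k|\le4c\sigma/3\le2c\sigma_k$, so that $I=1$.
Since $\sigma\le\sqrt{2/D}+\sum_{l>l_0}t_l\le4t$, the event $u\le\sigma/3$ has conditional probability $\sigma/(3600t)$.
Thus $\beta\ge1/6$.
\end{proof}

\begin{proposition}\label{prop:cost}
Under Eq.~\eqref{eq:bracket}, the expected cost of the run in Theorem~\ref{thm:local} is at most
\begin{equation}\label{eq:localcost}
\cost_{loc}:=C\alpha^{-1-r/p}\,\zeta^{-2-r}\min(1,d\zeta^2)^{\min(1,r/2)}\log^C(2/\zeta).
\end{equation}
\end{proposition}
\begin{proof}
A solve on level $l$ costs $3^r\alpha^{-r/p}\delta_l^{-r}$.
If $D\delta^2>1$, the total cost is at most $CN\alpha^{-r/p}\delta^{-r}$.
Otherwise $\varrho_l\le4D\delta_l^2$, and the expected cost of one copy of $\hat G$ is at most
\begin{equation}\label{eq:onecost}
C\alpha^{-r/p}\sum_{l=l_0}^LD\delta_l^{2-r}\le C\alpha^{-r/p}\Lambda\,\delta^{-r}(D\delta^2)^{\min(1,r/2)}.
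\end{equation}
By Theorem~\ref{thm:local}, the cuts add at most $CD\Lambda^2\alpha^{-r/p}\delta^{-r}$ in expectation.
This is bounded by a constant times $N$ times the right-hand side of Eq.~\eqref{eq:onecost}.
The claim follows from the definition of $N$ and Eq.~\eqref{eq:delta}.
\end{proof}

\subsection{Localisation of the quantile}
Without information on the density, the quantile itself cannot be estimated at any uniform rate.
Eq.~\eqref{eq:bracket} asks for less, and it can be enforced with the estimator that we already have.

\begin{lemma}\label{lem:test}
Let $Y$ be a bounded random variable whose level-$l$ approximation costs $2^{rl}$ and has $L^p$ error at most $2^{-l}$.
Given $\theta\in\R$ and $\vartheta\in(0,1)$, there is a test of expected cost at most $C\,\cost_{loc}/\vartheta$ that asserts one of
\[
\text{(H)}\quad\Prob(Y>\theta+\tfrac14)\le(1+\zeta)\alpha,\qquad\text{(L)}\quad\Prob(Y>\theta-\tfrac14)\ge(1-\zeta)\alpha,
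\]
and whose assertion is false with probability at most $\vartheta$.
\end{lemma}
\begin{proof}
We apply Proposition~\ref{prop:est} without design variables, that is, with $D=1$, $a=-1$ and $\Sigma=1$.
Then $-\hat G$ has mean $\mu:=\E[\chi]$ and variance at most $C\Lambda^2(\mu+\alpha)$.
Here $\chi$ is a non-decreasing $800$-Lipschitz function of $y$, equal to $0$ for $y\le0$ and to $1$ for $y\ge c$.
Since $c+\delta\le1/4$, Assumption~\ref{as:est}(i) gives, for $c_0\le1/1600$,
\[
\Prob(Y>\theta+\tfrac14)-\alpha\zeta/2\le\mu\le\Prob(Y>\theta-\tfrac14)+\alpha\zeta/2.
\]
Let $\hat\mu$ be the average of $\lceil C\Lambda^2/(\alpha\zeta^2\vartheta)\rceil$ independent copies of $-\hat G$.
By Chebyshev's inequality, $|\hat\mu-\mu|\le\zeta(\mu+\alpha)/8$ with probability at least $1-\vartheta$.
On this event, $\hat\mu\le\alpha$ implies $\mu\le(1+\zeta/2)\alpha$ and hence (H), whereas $\hat\mu>\alpha$ implies $\mu\ge(1-\zeta/2)\alpha$ and hence (L).
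The cost follows from Eq.~\eqref{eq:onecost}.
\end{proof}

\subsection{The complete algorithm and its cost}\label{sec:final}
We return to problem~\eqref{eq:problem}, with objective $F$ and a minimiser $z^*$.
Let
\begin{equation}\label{eq:R}
R_*:=\epsilon\sqrt{n_\epsilon}=\min\big(1,\sqrt{\epsilon/\kappa}\big),\qquad K:=\lceil\log_2(1/R_*)\rceil,\qquad\zeta:=\frac{c_2}{(K+1)\sqrt{n_\epsilon}},
\end{equation}
where $c_2$ is a sufficiently small constant.

\paragraph{Algorithm 2 (multi-level CVaR minimisation).}
Set $z^{(0)}=0$. For $i=0,\dots,K$, with $R:=2^{-i}$:
\begin{enumerate}[nosep]
\item Let $Y=Q(z^{(i)})/(4R)$. Bisect $[-1/R,1/R]$ with the test of Lemma~\ref{lem:test}, keeping (L) at the left end and (H) at the right end, until the interval has length $1$. Let $\theta_0$ be its midpoint.
\item On $Z':=\{z'\in Z:z^{(i)}+Rz'\in Z\}$, define the local problem
\[
Q'(z'):=\frac{Q(z^{(i)}+Rz')}{4R}-\theta_0,\qquad\varphi(z'):=\frac{\kappa\norm{z^{(i)}+Rz'-z_{ref}}^2}{4R}.
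\]
\item Compute $\bar z$ for this problem as in Theorem~\ref{thm:local}, and set $z^{(i+1)}=z^{(i)}+R\bar z$.
\end{enumerate}
Return $\hat z=z^{(K+1)}$.
In stage $i$, level $l$ of a rescaled quantity is computed from level $l+i$ of the original hierarchy.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The rescaled hierarchies have errors at most $2^{-l}$, and their costs are multiplied by $R^{-r}$.
We have $\norm{\nabla\varphi}\le1$, and $Z'$ contains the ball of radius $1/2$ around $-z^{(i)}/2$.
Since $|Q|\le2$, (L) and (H) hold at the initial endpoints of the bisection.
The variable $Q'(z')$ differs from $Y-\theta_0$ by at most $1/4$.
Hence Eq.~\eqref{eq:bracket} holds for $Q'$ whenever the tests of the stage are correct.

There are at most $(K+1)^2$ tests, and we take $\vartheta=1/(32(K+1)^2)$.
We abort the algorithm, and return $0$, if a test or a local run is about to exceed $64(K+1)^2$ times the bound on its expected cost.
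By Theorem~\ref{thm:local} and Markov's inequality, a stage with correct tests has local error at most $1/(16\sqrt{n_\epsilon})$, except with probability $1/(32(K+1))$, provided that $c_2$ is small enough.
By a union bound, with probability at least $7/8$ all tests are correct, all stages reach this accuracy, and the algorithm is not aborted.

On this event we show by induction that $\norm{z^{(i)}-z^*}\le2^{-i}$ for $i\le K$.
The case $i=0$ is clear.
If the claim holds for $i$, the local domain contains $z^*$, and undoing the scaling gives
\[
F(z^{(i+1)})-F^*\le\frac R{4\sqrt{n_\epsilon}}=\frac{R\,\epsilon}{4R_*}.
\]
For $i<K$ we have $R>R_*$ and $\epsilon=\kappa R_*^2$, so the right-hand side is at most $\kappa R^2/4$.
Since $F(z)-F^*\ge\kappa\norm{z-z^*}^2$, the claim follows for $i+1$.
For $i=K$ the right-hand side is at most $\epsilon$, as required.

Finally, $R\ge R_*/2$ in every stage and $K\le C\log(1/\epsilon)$.
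The total cost is therefore at most $CR_*^{-r}\cost_{loc}\log^C(1/\epsilon)$.
By Eqs.~\eqref{eq:localcost} and~\eqref{eq:R}, and because $R_*^{-r}n_\epsilon^{r/2}=\epsilon^{-r}$, this is at most $C\,\cost^*(\epsilon)\log^C(1/\epsilon)$.
\end{proof}

\section{Lower bound on the cost}\label{sec:lower}
We now construct models in which the sensitivities are exact on every level, but the coarse levels do not reveal which scenarios belong to the tail.

\begin{proposition}\label{prop:lower}
Let $m\le d$ be a positive integer, and let $h\ge32\epsilon$ satisfy $16mh^2\le R_*^2$. Then
\begin{equation}\label{eq:lower}
\cost(\epsilon)\ge\frac{2^{-14}\,mh^2}{\alpha\epsilon^2}\,\big(12h\alpha^{1/p}\big)^{-r}.
\end{equation}
The bound already holds for QoIs that are affine in $z$, have a density bounded by $1/h$ at every design, and satisfy $Q_{z,l}=Q_z$ for all $l$.
\end{proposition}
\begin{proof}
\emph{The models.}
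Let $z_{ref}=0$, $\gamma:=16\epsilon/h\le1/2$ and $v\in\{-1,1\}^m$.
A scenario contains independent uniform variables $i\in\{1,\dots,m\}$, $s\in\{-1,1\}$ and $u\in[1,2]$.
It also contains a label $\xi$, whose law given $(i,s,u)$ is
\[
\Prob(\xi=-2)=1-2\alpha,\qquad\Prob(\xi=\pm1)=\alpha(1\mp\gamma sv_i).
\]
Writing $z^i$ for the components of $z$, we set
\[
Q(z,\omega):=sz^i+hu\xi.
\]
Assumption~\ref{as:qoi} holds because $h\le1/4$, and the variable $u$ provides the bound on the density.
We call a level \emph{coarse} if $2^{-l}\ge12h\alpha^{1/p}$, and \emph{fine} otherwise.
On coarse levels we set $Q_l:=sz^i-2hu$, and on fine levels $Q_l:=Q$.
The coarse error is at most $6h$ and vanishes outside an event of probability $2\alpha$.
Assumption~\ref{as:levels} therefore holds.

\emph{The objective.}
Conditionally on $\xi\ne-2$, we have $Q=s(z^i-b)$ with $b:=-shu\xi$.
Under this conditioning, $(i,b)$ is independent of $s$, $|b|=hu$, and $b$ is positive with probability $(1+\gamma v_i)/2$ given $(i,u)$.
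Let $f_i(x):=\E[\,|x-b|\mid i,\ \xi\ne-2]$.
By the symmetry of $s$, the event $T:=\{\xi\ne-2,\ Q(z)>0\}$ has probability $\alpha$.
Since $(Q-\theta)^+\ge(Q-\theta)\ind_T$, Eq.~\eqref{eq:cvar} gives
\[
c_\tau(z)\ge\frac{\E[Q(z)\ind_T]}\alpha=\frac1m\sum_{i=1}^mf_i(z^i).
\]
If $|z^i|\le2h$ for all $i\le m$, the choice $\theta=0$ shows that equality holds.

Each function $\phi_i(x):=f_i(x)/m+\kappa x^2$ has a minimiser in $[-2h,2h]$.
The vector of these minimisers, padded with zeros, belongs to $Z$.
Hence $F(z)-F^*\ge\sum_i(\phi_i(z^i)-\min\phi_i)$.
For $|x|\le h$ we have $f_i(x)=3h/2-\gamma v_ix$, and by convexity this expression is a lower bound for all $x$.
If $v_iz^i\le0$, it follows that
\[
\phi_i(z^i)-\min\phi_i\ge\phi_i(z^i)-\phi_i(hv_i)\ge\frac{\gamma h}m-\kappa h^2\ge\frac{8\epsilon}m,
\]
where we used $\kappa mh^2\le\kappa R_*^2\le\epsilon$.
An $\epsilon$-optimal design thus has $v_iz^i\le0$ for at most $m/8$ indices.
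For an algorithm that succeeds with probability $3/4$, the expected fraction of such indices is at most $3/8$.

\emph{The information in a solve.}
Suppose that the algorithm makes at most $n$ fine solves.
We reveal $(i,s,u)$ for every scenario free of charge.
Coarse solves then carry no further information, and a fine solve reveals only the label of its scenario.
Let $\Prob_v$ be the law of the observations and the output, and let $v^{(i)}$ be $v$ with the sign of $v_i$ reversed.
Let $n_i$ be the number of labels revealed for scenarios with index $i$.
The chain rule for relative entropy gives
\[
\mathrm{KL}(\Prob_v\,\|\,\Prob_{v^{(i)}})\le\E_v[n_i]\cdot2\alpha\gamma\log\frac{1+\gamma}{1-\gamma}\le8\alpha\gamma^2\,\E_v[n_i].
\]
Since $\sum_in_i\le n$, the inequalities of Pinsker and Jensen bound the average of $\mathrm{TV}(\Prob_v,\Prob_{v^{(i)}})$ over $v$ and $i$ by $2\gamma\sqrt{\alpha n/m}$.
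On the other hand,
\[
\Prob_v(v_i\hat z^i\le0)+\Prob_{v^{(i)}}(v_i\hat z^i\ge0)\ge1-\mathrm{TV}(\Prob_v,\Prob_{v^{(i)}}).
\]
Averaging gives $3/4\ge1-2\gamma\sqrt{\alpha n/m}$, that is, $n\ge m/(64\alpha\gamma^2)$.
Each fine solve costs at least $(12h\alpha^{1/p})^{-r}$, which proves Eq.~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $n_\epsilon\ge1/\epsilon\ge2^{14}$, the integer $m:=\min(d,\lfloor2^{-14}n_\epsilon\rfloor)$ is positive and comparable to $\min(d,n_\epsilon)$.
Both $h=R_*/(4\sqrt m)$ and $h=32\epsilon$ are admissible in Proposition~\ref{prop:lower}.
Up to constants, they give the lower bounds
\[
\alpha^{-1-r/p}\,n_\epsilon\epsilon^{-r}(m/n_\epsilon)^{r/2}\qquad\text{and}\qquad\alpha^{-1-r/p}\,m\,\epsilon^{-r}.
\]
The first is of order $\cost^*(\epsilon)$ for $r\le2$, and the second for $r\ge2$.
\end{proof}

\paragraph{Remark 3.} The models above have a density at every design, so the existence of a density, as assumed in \cite[Assumption~1]{GN}, does not lower the worst-case cost.
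Suppose next that the density is required to be at most $H\ge4$, and let $\kappa=0$ and $r\le2$.
Restricting $m$ to at most $H^2/16$ still gives a lower bound of order $\alpha^{-1-r/p}\epsilon^{-2}\min(d,H^2,\epsilon^{-2})^{r/2}$.
We do not claim a matching upper bound for this smaller class.

\section{Conclusions}
We have determined, up to logarithms of the tolerance, the worst-case cost of minimising the CVaR of a bounded, convex and Lipschitz QoI from independently sampled multi-level solves.
For $r<2$, $\kappa=0$ and $d\le\epsilon^{-2}$, the result has a simple interpretation.
The cost is that of about $\epsilon^{-2}/(1-\tau)$ solves that resolve the tail to accuracy $d^{-1/2}$.
Finer levels can be added at logarithmic extra cost, whereas coarser levels give no further saving.
The design dimension thus determines the coarsest useful discretisation, an effect that is absent from risk-neutral optimisation.

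The results are theoretical: the constants have not been optimised, and the algorithm has not been tested numerically.
The lower bound does not apply to methods that exploit the dependence of the model on its random input, such as importance sampling or sparse quadrature.
It also remains open which effective dimension replaces $d$ for distributed controls, whose sensitivities are smoothed by the adjoint equation.

\appendix
\section{Computation of the moments}\label{app:impl}
The exact mean and covariance of $\pi_j$ satisfy Eq.~\eqref{eq:moments} and require no solves.
Here we show that sufficiently accurate approximations need only polynomially many operations, where ``polynomial'' refers to $d$, $1/\epsilon$ and $1/\alpha$.
All other steps of Algorithm~2 are explicit.

We use the following consequence of \cite{LV,LV06}.
Let $W\subset\R^D$ be a convex body with a membership test, which contains a known ball of radius $1/2$ and has diameter at most $5$.
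Let $V$ be convex and $\mathcal L$-Lipschitz.
Then the measure proportional to $e^{-V}$ on $W$ can be sampled to total variation distance $\vartheta$ with a number of operations and evaluations of $V$ that is polynomial in $D$, $\mathcal L$ and $1/\vartheta$.

Our sets $W$ meet these conditions, and $V_j$ is a quadratic plus at most $N$ explicit cuts.
We have $\norm{a_l}\le\sqrt2+t$ and $\varrho_l\ge\delta^2$, so the vectors $g_j$ are polynomially bounded.
A cut is added only if $\sigma\ge1200\,tU_j$.
With probability at least $15/16$, all the variables $U_j$ of the algorithm exceed an inverse polynomial.
On that event, every $V_j$ has a polynomially bounded Lipschitz constant.

After normalisation by its covariance, a log-concave measure has bounded fourth moments in every direction.
We take $w_j$ to be the empirical mean of polynomially many samples, and $\Sigma_j$ to be $3/4$ times their empirical covariance.
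Then $w_j\in W$, and Chebyshev's inequality gives Eq.~\eqref{eq:moments} with any prescribed inverse polynomial failure probability.
The sampling error is absorbed by choosing $\vartheta$ inverse polynomial.
We arrange that the total failure probability over all iterations is at most $1/16$.

Outside these exceptional events, the implementation coincides with an algorithm that substitutes the exact moments whenever Eq.~\eqref{eq:moments} would fail.
By Section~\ref{sec:final}, that algorithm succeeds with probability at least $7/8$.
The implementation therefore succeeds with probability at least $3/4$, and the abort rule keeps its cost within the same bound.

\end{document}
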